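\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hl}{H_{\mathrm{loc}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}

\title{Diffusive prices and the fine-balance law in mean-field equilibria
with large risk tolerance}
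\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the propagator model, persistent order flow produces diffusive prices only
if the memory exponent $\gamma$ of the flow and the decay exponent $\beta$ of
impact satisfy $\gamma=1-2\beta$. This fine balance is usually imposed. We
derive it from an equilibrium. We work in the Gaussian--Volterra mean-field
model of Lecl\`ere and Rosenbaum, with agents who maximize exponential utility
over their own horizons and therefore react to the price risk they create.
Impact is linear, with a bounded nonincreasing kernel of decay exponent
$\beta\in[0,1]$, and horizons have finite mean. Equilibria exist for every risk
tolerance. As risk tolerance grows, for a signal with any Hurst index in
$(0,1)$, all equilibria share one explicit scaling limit. It does not depend on
the horizon distribution, and its price component is equivalent in law to a
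Brownian motion on bounded intervals. If the horizon distribution satisfies
Cram\'er's condition, prices are diffusive at lags between one and an explicit
diverging time scale. If moreover $0<\beta<1/2$ and the signal is the impact of
a white or long-memory exogenous flow, the variance of the total flow obeys the
fine-balance law at large lags below that scale, whatever the memory of the
exogenous flow. Finally, at fixed risk tolerance, for a smooth impact kernel, a
signal of local index $\Hl\neq1/2$, and a mass of order $r^\xi$ of horizons
below $r$, equilibrium prices admit martingale measures if and only if
$\xi<\Hl$.
\end{abstract}

\section{Introduction}

The autocorrelation of signed order flow decays like $\tau^{-\gamma}$ with
$0<\gamma<1$ \cite{LF,BFL}, and yet prices are close to random walks. In the
propagator model, where the effect of a trade decays like $t^{-\beta}$, these
two facts are compatible only if
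\begin{equation}\label{eq:balance}
  \gamma=1-2\beta .
\end{equation}
This \emph{fine-balance law} is due to Bouchaud, Gefen, Potters and Wyart
\cite{BGPW}, who attributed it to competition between liquidity takers and
providers; see also \cite{BKP}. As long as both exponents are inputs of the
model, \eqref{eq:balance} is a coincidence, and any departure from it makes the
price subdiffusive or superdiffusive.

Much of the later theory takes efficiency as a hypothesis. In \cite{Ja,JuR,MK}
the price is assumed to be the conditional expectation of the total future
flow, and the propagator is deduced. In \cite{VMTB} the propagator comes from
the pricing rule of a Kyle market maker. Sato, Fujiwara and Kanazawa \cite{SFK}
avoid \eqref{eq:balance} by replacing linear impact with a concave impact of
metaorders. Bonart \cite{Bo} does derive efficiency from arbitrage. In his
economy, privately informed arbitrageurs intervene in successive rounds on a
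finite discrete time window, and the cluster points of the iteration have white
returns. Impact there is permanent apart from a one-period temporary part, and
the exogenous inventory is stationary, so neither exponent in
\eqref{eq:balance} appears.

Our starting point is the model of Lecl\`ere and Rosenbaum \cite{LR}. The price
is
\begin{equation*}
  S_t=M_t+P_t+I_t ,
\end{equation*}
where $M$ is a martingale, $P$ is a Gaussian--Volterra signal, and $I$ is the
impact, through a propagator $G$, of agents who forecast over different
horizons. Each agent holds a position equal to their forecast, which includes a
fraction $\alpha$ of the anticipated impact. These authors ask how such trading
can reconcile persistent flow with nearly unpredictable prices. They construct
an equilibrium under a contraction condition, and they obtain Brownian H\"older
regularity under the exact relation $G(0)(1-\alpha)=1$. They also prove
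convergence to $M$ as $\alpha\uparrow1$, assuming a fading signal, a fixed
positive permanent fraction of impact, and a uniform tail bound on the
equilibria. Purely transient power-law impact, the impact of long-memory flow
under a permanent kernel, and the nearly unstable Hawkes scaling all lie
outside that limit theorem.

We treat these cases, and we let the agents optimize. An agent with horizon
$\lambda$ and risk tolerance $\varrho$ holds
\begin{equation}\label{eq:rule}
  \pi_t^\lambda
  =\varrho\,\frac{\E[S_{t+\lambda}-S_t\mid\F_t]}
  {\operatorname{Var}(S_{t+\lambda}-S_t\mid\F_t)} .
\end{equation}
The denominator depends on everybody's trades, as in the noise-trader models of
\cite{DSSW,Sp}, so the equilibrium problem is nonlinear. We assume throughout
that $G$ is bounded and nonincreasing with a decay exponent $\beta\in[0,1]$,
and that horizons have finite mean. We obtain three sets of results.
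\begin{itemize}
\item \emph{Existence.} Gaussian--Volterra equilibria exist for every
$\varrho>0$ (Theorem~\ref{thm:existence}). The main tool is an estimate that is
uniform in the strength of the feedback and in the unknown price risk.

\item \emph{Diffusivity and fine balance.} Let the signal have Hurst index
$H\in(0,1)$ at long lags. As $\varrho\to\infty$, every equilibrium converges,
on an explicit time scale $T_\varrho\to\infty$, to one limit that depends only
on $H$ and $\beta$ (Theorem~\ref{thm:limit}). If the horizon distribution
satisfies Cram\'er's condition, returns over lags $1\le\tau\ll T_\varrho$ are
Brownian increments up to a relative error $O(\sqrt{\tau/T_\varrho})$
(Theorem~\ref{thm:diffusive}). If in addition $0<\beta<1/2$ and the signal is
the impact of an exogenous flow with Hurst index in $(\beta,1)$, the variance
of the \emph{total} flow over lags $1\ll\tau\ll T_\varrho$ grows like
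$\tau^{1+2\beta}$ (Theorem~\ref{thm:balance}). This is \eqref{eq:balance},
obtained with no relation between the input exponents. The same limit governs
the original rule of \cite{LR} in the nearly unstable Hawkes scaling
(Corollary~\ref{cor:hawkes}).

\item \emph{Absence of arbitrage.} Fix $\varrho$. Suppose that $G''$ is
integrable, that the signal has local index $\Hl\neq1/2$, and that the horizons
below $r$ have mass of order $r^\xi$. If $\xi<\Hl$, every equilibrium price has
an equivalent martingale measure on bounded intervals. If $\xi\ge\Hl$, none is
a semimartingale (Theorem~\ref{thm:arbitrage}).
\end{itemize}

We do not prove that the nonlinear equilibrium is unique, which is why the last
two sets of results are stated for all equilibria. Nor do we explain the value
of $\beta$: in our model it is the memory of the total flow that adjusts to the
propagator.

Section~\ref{sec:model} describes the market and Section~\ref{sec:eq}
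constructs equilibria. Section~\ref{sec:limit} studies large risk tolerance,
and Section~\ref{sec:local} studies arbitrage at fixed risk tolerance. The
longer proofs are in the appendices.

\section{Price formation with risk-averse agents}\label{sec:model}

\subsection{Information and price components}

Let $B$ and $W$ be independent Brownian motions and $(\F_t)$ their augmented
filtration, which all agents observe. Write
$(f*\dd B)_t=\int_0^tf(t-s)\,\dd B_s$. The signal is $P=K*\dd B$, and the
residual martingale is $M=\sigma W$ with $\sigma>0$. An aggregate position
$\Pi$ has impact $I=\cI\Pi$, where
\begin{equation*}
  \cI f:=G(0)f+G'*f .
\end{equation*}
The observed price is $S=\sigma W+X$, with $X:=P+I$.

\subsection{Heterogeneous horizons and price risk}

Horizons are distributed according to a probability measure $\nu$ on
$(0,\infty)$. At each date $t$, an agent with horizon $\lambda$ takes the price
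process as given and chooses an $\F_t$-measurable position $\pi$ to maximize
\begin{equation*}
  \E\bigl[-\exp\bigl(-\pi(S_{t+\lambda}-S_t)/\varrho\bigr)\bigm|\F_t\bigr].
\end{equation*}
The criterion is static over the agent's horizon, and positions are revised
continuously, as in \cite{LR}. When returns are conditionally Gaussian, the
maximizer is \eqref{eq:rule}. In equilibrium,
$\Pi=\int\pi^\lambda\,\nu(\dd\lambda)$. The parameter $\varrho$ measures the
risk-bearing capacity of the whole population.

\subsection{Assumptions and notation}

Kernels are real functions on $\R_+$, extended by zero to $\R$. We write
$L^2=L^2(\R_+)$, with norm $\norm\cdot_2$, and
$\Delta_\lambda f=f(\cdot+\lambda)-f$. The Laplace transform of $f$ is
$\hat f(z)$, $\re z>0$, and $\hat f(i\omega)$ is its boundary value. The Hardy
spaces of the right half-plane are $\mathbb H^2$ and $\mathbb H^\infty$. Powers
are principal branches.

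Price kernels will belong to the Hilbert space
\begin{gather*}
  \cE:=\Bigl\{f=k+\int_0^\cdot k:\ k\in L^2\Bigr\},\\
  \norm f_\cE^2:=\norm k_2^2
  =\frac1{2\pi}\int_\R\frac{\omega^2}{1+\omega^2}\,|\hat f(i\omega)|^2\,\dd\omega .
\end{gather*}
Thus $f\in\cE$ if and only if $z\hat f(z)/(1+z)\in\mathbb H^2$. The space
contains the constants. If $f\in L^2$, both $f$ and $\int_0^\cdot f$ have
$\cE$-norm at most $\norm f_2$. For $f\in\cE$, the function $\Delta_\tau f$ has
Fourier transform $(e^{i\omega\tau}-1)\hat f(i\omega)$, and
\begin{equation}\label{eq:incr}
  \norm f_{L^2(0,\tau)}\le\norm{\Delta_\tau f}_{L^2(\R)}\le(2+\tau)\norm f_\cE .
\end{equation}
By It\^o's isometry, the variance of the increment of $f*\dd B$ over
$[t,t+\tau]$ increases to $\norm{\Delta_\tau f}^2_{L^2(\R)}$ as $t\to\infty$.
Convergence in $\cE$ therefore gives convergence of increments in
$L^2(\Omega)$, uniformly in the starting date.

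The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $G$ is nonnegative, nonincreasing and absolutely continuous on
$[0,\infty)$, with $G(0)>0$. The symbol $g(z):=G(0)+\widehat{G'}(z)$ of $\cI$
satisfies $g(i\omega)\sim g_0(i\omega)^\beta$ as $\omega\to0$, for some $g_0>0$
and $\beta\in[0,1]$.
\item[(A2)] $K\in\cE$.
\item[(A3)] $\bar\lambda:=\int\lambda\,\nu(\dd\lambda)<\infty$.
\end{itemize}
The asymptotic condition in (A1) holds with $\beta=0$ if $G(\infty)>0$, and
with $\beta=1$ if $G$ is integrable. It holds with $0<\beta<1$ if
$G(t)\sim g_0t^{-\beta}/\Gamma(1-\beta)$ at infinity \cite[XVII.5]{Fe}. Since
\begin{equation*}
  g(z)=G(\infty)+\int_0^\infty(1-e^{-zt})\,|G'(t)|\,\dd t ,
\end{equation*}
we have $\re g\ge0$, $\re g(i\omega)>0$ for $\omega\ne0$, and
$g(i\omega)\to G(0)$ as $|\omega|\to\infty$. In particular,
\begin{equation}\label{eq:gsize}
  |g(i\omega)|\asymp\min(|\omega|,1)^\beta ,
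\end{equation}
and $\cI$ is bounded on $L^2$ and on $\cE$.

Let $\mu$ be a measure on $(0,\infty)$ with finite first moment. For $f\in\cE$,
set
\begin{equation*}
  \cD_\mu f:=\int\Delta_\lambda f\,\mu(\dd\lambda),
\end{equation*}
as a distribution on $(0,\infty)$. This is well defined because
$\langle\Delta_\lambda f,\zeta\rangle=O(\lambda)$ for each test function
$\zeta$.

\section{Gaussian--Volterra equilibria}\label{sec:eq}

\subsection{The kernel equations}

As in \cite{LR}, we look for an aggregate position $\Pi=\phi*\dd B$. We require
$\phi\in L^2$, which means that $\sup_t\E[\Pi_t^2]<\infty$ and excludes
explosive self-sustained positions. Then $X=\cK*\dd B$ with
$\cK:=K+\cI\phi\in\cE$. Given $\F_t$, the return $S_{t+\lambda}-S_t$ is
Gaussian with mean $(\Delta_\lambda\cK*\dd B)_t$ and variance
\begin{equation*}
  V(\lambda):=\sigma^2\lambda+\int_0^\lambda\cK(u)^2\,\dd u .
\end{equation*}
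The optimal position \eqref{eq:rule} thus has kernel
$\varrho\,\Delta_\lambda\cK/V(\lambda)$. Aggregating these kernels leads to the
following definition.

\begin{definition}[Equilibrium]
An equilibrium is a kernel $\phi\in L^2$ such that
\begin{equation}\label{eq:eq}
  \phi=\cD_\mu\cK,
  \qquad \cK=K+\cI\phi,
  \qquad \mu(\dd\lambda)=\frac{\varrho}{V(\lambda)}\,\nu(\dd\lambda).
\end{equation}
\end{definition}

The first moment of $\mu$ is at most $\varrho/\sigma^2$, so $\cD_\mu\cK$ is
defined. In general the integral over horizons is a weak one. It converges in
norm if $\int\lambda^{-1}\nu(\dd\lambda)<\infty$, by \eqref{eq:incr}. For the
kernels of Section~\ref{sec:local} it converges absolutely for every $\nu$; see
Appendix~\ref{app:local}.

\subsection{An estimate uniform in the feedback}

Let $\cM$ be the set of measures $\mu=v\nu$, with $v\ge0$ nonincreasing, whose
first moment $m:=\int\lambda\,\mu(\dd\lambda)$ is finite. The measure in
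\eqref{eq:eq} belongs to $\cM$. Freezing it leaves a linear equation,
\begin{equation}\label{eq:linear}
  \phi=\cD_\mu(F+\cI\phi),\qquad F\in\cE .
\end{equation}
To view it on a time scale $T$, let $\mu_T$ be the image of $g_0T^{-\beta}\mu$
under $\lambda\mapsto\lambda/T$. Let $\cI_T$ multiply Laplace transforms by
\begin{equation*}
  g_T(z):=g_0^{-1}T^\beta g(z/T).
\end{equation*}
Then $\phi$ solves \eqref{eq:linear} if and only if
$\psi=g_0T^{-\beta}\phi(T\cdot)$ solves
$\psi=\cD_{\mu_T}(F(T\cdot)+\cI_T\psi)$. The first moment of $\mu_T$ is
$g_0mT^{-1-\beta}$.

\begin{proposition}[Uniform estimate]\label{prop:estimate}
There are constants $T_0$ and $C$, depending only on $G$ and $\nu$, with the
following property. Let $T\ge T_0$, let $\mu\in\cM$ satisfy
$g_0m\le T^{1+\beta}$, and let $F\in\cE$. If $\psi\in L^2$ solves
$\psi=\cD_{\mu_T}(F+\cI_T\psi)$, then
\begin{equation*}
  \norm\psi_2+\norm{\cI_T\psi}_2\le C\norm F_\cE .
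\end{equation*}
\end{proposition}

No perturbation argument applies here. The equation couples a forward-looking
operator with a backward-looking one, both may have large norm, and the symbol
of the first may vanish at nonzero frequencies. We test the equation against a
frequency multiplier, a device from the stability theory of feedback systems
\cite{ZF}. Our multiplier is analytic but exactly real above a cut-off, so the
high-frequency behaviour of $\nu$ plays no role.

\subsection{Existence}

\begin{theorem}[Existence]\label{thm:existence}
Under \textup{(A1)--(A3)}, an equilibrium exists for every $\varrho>0$.
\end{theorem}

Both results are proved in Appendix~\ref{app:existence}.

\section{Large risk tolerance}\label{sec:limit}

\subsection{Scaling regime and limit kernels}

In this section the signal has a Hurst index at long lags.
\begin{itemize}
\item[(A4)] $\hat K(i\omega)\sim c\,(i\omega)^{-H-1/2}$ as $\omega\to0$, for
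some $c>0$ and $H\in(0,1)$.
\end{itemize}
The model case is $K_H(t):=t^{H-1/2}/\Gamma(H+1/2)$, for which $c=1$. When
$H>1/2$ its kernel grows, so the signal does not fade. We rescale price kernels
and position kernels by
\begin{equation*}
  f^T(t):=c^{-1}T^{1/2-H}f(Tt),
  \qquad
  \phi^{[T]}:=g_0T^{-\beta}\phi^T .
\end{equation*}
With the Brownian motion $B^T_t=T^{-1/2}B_{Tt}$, this corresponds to
\begin{equation*}
  \frac{X_{Tt}}{cT^{H}}=(\cK^T*\dd B^T)_t,
  \qquad
  \frac{g_0\Pi_{Tt}}{cT^{H+\beta}}=(\phi^{[T]}*\dd B^T)_t .
\end{equation*}

If $g_0m=T^{1+\beta}$ and $T\to\infty$, then formally $\cD_{\mu_T}$ tends to
$\dd/\dd t$ and $g_T(z)$ tends to $z^\beta$. The limiting equations are
$\phi_*=\cK_*'$ and $\hat\cK_*=\hat K_H+z^\beta\hat\phi_*$. They give
$\hat\phi_*=(\cK_*(0)-z^{1/2-H})/(z^{1+\beta}-1)$. As usual in linear rational
expectations models \cite{Wh}, the free constant must cancel the unstable root
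$z=1$. We therefore define
\begin{equation}\label{eq:star}
  \hat\phi_*(z):=\frac{1-z^{1/2-H}}{z^{1+\beta}-1},
  \qquad
  \cK_*:=1+\int_0^\cdot\phi_* .
\end{equation}

\begin{lemma}[Limit kernels]\label{lem:star}
We have $(1+z)^\beta\hat\phi_*\in\mathbb H^2$, $\cK_*\in\cE$, and
$\hat\cK_*=\hat K_H+z^\beta\hat\phi_*$. The process $X^*:=\cK_*{}*\dd B$
satisfies
\begin{equation*}
  X_t^*=B_t+\int_0^t\Pi_s^*\,\dd s,\qquad \Pi^*:=\phi_*{}*\dd B,
\end{equation*}
and its law on any bounded interval is equivalent to Wiener measure.
\end{lemma}

\begin{proof}
The only zero of $z^{1+\beta}-1$ in the closed right half-plane is the simple
zero $z=1$, where the numerator also vanishes. Near $0$,
$|\hat\phi_*|\le C(1+|z|^{1/2-H})$. At infinity,
$|z^\beta\hat\phi_*|\le C|z|^{-\min(1,H+1/2)}$. Since $0<H<1$, this gives the
first two claims. Both sides of the identity equal
$(z^\beta-z^{-H-1/2})/(z^{1+\beta}-1)$. The decomposition of $X^*$ follows from
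stochastic Fubini. As $\Pi^*$ is Gaussian with bounded variance, Novikov's
condition holds on all intervals of a fixed small length, and Girsanov's
theorem applies.
\end{proof}

In terms of Mittag-Leffler functions,
\begin{equation*}
  \cK_*(t)=E_{1+\beta,1}(t^{1+\beta})
  -t^{H+\beta+1/2}E_{1+\beta,\,H+\beta+3/2}(t^{1+\beta}).
\end{equation*}

\subsection{Scaling limit of positions and prices}

Let $T_\varrho$ be the unique positive solution of
\begin{equation}\label{eq:T}
  \sigma^2T^{1+\beta}+c^2T^{2H+\beta}=g_0\varrho .
\end{equation}
For each $\varrho$, choose any equilibrium $\phi_\varrho$, with price kernel
$\cK_\varrho$. Because the choice is arbitrary, the limits below are uniform
over equilibria.

\begin{theorem}[Universal limit]\label{thm:limit}
Under \textup{(A1)--(A4)}, as $\varrho\to\infty$,
\begin{equation*}
  \cK_\varrho^{T_\varrho}\longrightarrow\cK_*\quad\text{in }\cE,
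  \qquad
  \phi_\varrho^{[T_\varrho]}\longrightarrow\phi_*\quad\text{in }L^2 .
\end{equation*}
\end{theorem}

Neither the time scale nor the limit depends on $\nu$, which may even be a
single atom. For $H\ne1/2$ the rescaled signal is a fractional process that is
not a semimartingale, whereas the limit $X^*$ is free of arbitrage by
Lemma~\ref{lem:star}.

\subsection{Diffusivity and the fine-balance law}

To describe lags far below $T_\varrho$, we use Cram\'er's condition
\begin{equation}\label{eq:cramer}
  \limsup_{|\omega|\to\infty}\Bigl|\int e^{i\omega\lambda}\,\nu(\dd\lambda)\Bigr|<1 .
\end{equation}
It holds whenever $\nu$ has a density.

\begin{theorem}[Diffusive prices]\label{thm:diffusive}
Assume \textup{(A1)--(A4)} and \eqref{eq:cramer}. There are numbers
$\ell_\varrho\sim cT_\varrho^{H-1/2}$ such that
\begin{equation}\label{eq:diffusive}
  \norm{\cK_\varrho-\ell_\varrho}_\cE=O\bigl(\ell_\varrho T_\varrho^{-1/2}\bigr).
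\end{equation}
Consequently, for $\varrho$ large and all $t,\tau\ge0$, the Brownian martingale
$\bar S:=\sigma W+\ell_\varrho B$ satisfies
\begin{equation*}
  \bigl\lVert(S_{t+\tau}-S_t)-(\bar S_{t+\tau}-\bar S_t)\bigr\rVert_{L^2(\Omega)}
  \le C\ell_\varrho\,\frac{2+\tau}{\sqrt{T_\varrho}} .
\end{equation*}
If $H\ne1/2$, no choice of constants in place of $\ell_\varrho$ improves the
order in \eqref{eq:diffusive}.
\end{theorem}

Now let the signal be the impact of an exogenous cumulative flow $Q=q*\dd B$.
\begin{itemize}
\item[(A5)] $K=\cI q$, where $q\in\cE$ and
$\hat q(i\omega)\sim q_0(i\omega)^{-H_0-1/2}$ as $\omega\to0$, with $q_0>0$ and
$\beta<H_0<1$.
\end{itemize}
Then (A4) holds with $H=H_0-\beta$ and $c=g_0q_0$. The total flow is
$N:=Q+\Pi$, and $S=\sigma W+\cI N$. For a process $Y$, set
$D_Y(\tau):=\lim_{t\to\infty}\E|Y_{t+\tau}-Y_t|^2$. A flow with memory exponent
$\gamma\in(0,1)$ has $D(\tau)\asymp\tau^{2-\gamma}$ at large lags, and we
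measure memory by this growth rate.

\begin{theorem}[Fine-balance law]\label{thm:balance}
Assume \textup{(A1)--(A3)}, \textup{(A5)}, \eqref{eq:cramer}, and
$0\le\beta<1/2$. The solution $r$ of $\cI r=1$ belongs to $\cE$, and
\begin{equation}\label{eq:flow}
  \norm{q+\phi_\varrho-\ell_\varrho r}_\cE
  =O\bigl(\ell_\varrho T_\varrho^{\beta-1/2}\bigr).
\end{equation}
If $\varrho\to\infty$ and $\tau\to\infty$ with $\tau/T_\varrho\to0$, then
\begin{equation*}
  D_S(\tau)\sim(\sigma^2+\ell_\varrho^2)\,\tau,
  \qquad
  D_N(\tau)\sim
  \frac{\ell_\varrho^2}{g_0^2\,\Gamma(2+2\beta)\cos(\pi\beta)}\;\tau^{1+2\beta}.
\end{equation*}
\end{theorem}

For $0<\beta<1/2$, the total flow therefore has memory exponent $1-2\beta$ on
these lags. This includes $H_0=1/2$, where the exogenous flow has no long
memory and the agents create all of it.

\begin{remark}[Critical Hawkes structure]
By \eqref{eq:flow}, $N/\ell_\varrho$ converges to $N^*=r*\dd B$, which solves
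\begin{equation*}
  N^*=h*N^*+B/G(0),\qquad h:=-G'/G(0).
\end{equation*}
This is the equation for the signed flow of two independent Hawkes processes
with kernel $h$, with a Brownian motion in place of the counting martingale.
The branching ratio is $\norm h_1=1-G(\infty)/G(0)$, which equals one when
$\beta>0$. In \cite{Ja} a Hawkes flow and an efficient price determine the
propagator. Here the propagator and the agents produce both.
\end{remark}

\begin{remark}[Volatility]
Equation \eqref{eq:T} gives
\begin{equation*}
  \ell_\varrho\asymp\varrho^{-\frac{1-2H}{2(1+\beta)}}\quad(H\le1/2),
  \qquad
  \ell_\varrho\asymp\varrho^{\frac{2H-1}{2(2H+\beta)}}\quad(H\ge1/2).
\end{equation*}
Under (A5), $H=1/2$ says that the \emph{exogenous} exponent $2-2H_0$ satisfies
\eqref{eq:balance}. That relation is no longer needed for diffusivity. It now
separates the markets in which more risk-bearing capacity damps volatility from
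those in which it makes volatility diverge.
\end{remark}

\subsection{Nearly unstable Hawkes propagators}

We return to the forecast rule of \cite{LR}. Let $h$ be a probability density
on $\R_+$ such that $G(t):=\int_t^\infty h$ satisfies (A1). The Hawkes kernel
$\alpha h$ of the nearly unstable scaling \cite{JR} has propagator
$G_\alpha=1+\frac\alpha{1-\alpha}G$. It satisfies $G_\alpha(0)(1-\alpha)=1$,
and its permanent fraction tends to zero. Its impact operator is
$\cI_\alpha=\mathrm{Id}+\frac\alpha{1-\alpha}\cI$, and the equations of
\cite{LR} read
\begin{equation}\label{eq:LR}
  \phi_\alpha=\cD_\nu(K+\alpha\cI_\alpha\phi_\alpha),
  \qquad
  \cK_\alpha=K+\cI_\alpha\phi_\alpha .
\end{equation}

\begin{corollary}[Nearly unstable limit]\label{cor:hawkes}
Assume \textup{(A1)--(A4)}, and define $T$ by
$T^{1+\beta}=g_0\bar\lambda\alpha^2/(1-\alpha)$. For $\alpha$ close to one,
\eqref{eq:LR} has a unique solution $\phi_\alpha\in L^2$. As $\alpha\uparrow1$,
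\begin{equation*}
  \cK_\alpha^T\longrightarrow\cK_*\quad\text{in }\cE,
  \qquad
  (1-\alpha)^{-1}\phi_\alpha^{[T]}\longrightarrow\phi_*\quad\text{in }L^2 .
\end{equation*}
Under \eqref{eq:cramer}, also $\cK_\alpha/(cT^{H-1/2})\to1$ in $\cE$.
\end{corollary}

Under \eqref{eq:cramer}, the signal-driven price is thus asymptotically a
Brownian motion, with volatility of exact order
$(1-\alpha)^{(1/2-H)/(1+\beta)}$. The results of this section are proved in
Appendix~\ref{app:limit}.

\section{Rough signals and absence of arbitrage}\label{sec:local}

We now fix $\varrho$ and look at arbitrarily short lags. Suppose that $G'$ is
absolutely continuous with $G''\in L^1(\R_+)$, and that
\begin{equation}\label{eq:Kloc}
  K(t)=(t\wedge1)^{\Hl-1/2}+K_s(t),
  \qquad \Hl\in(0,1)\setminus\{1/2\},
\end{equation}
where $K_s$ is absolutely continuous on $[0,\infty)$ with $K_s'\in L^2$. This
includes $K(t)=t^{\Hl-1/2}$. Suppose also that, for some $\xi>0$,
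\begin{equation}\label{eq:nuloc}
  \nu((0,r])\asymp r^\xi,\qquad 0<r\le1 ,
\end{equation}
as for the Gamma law of shape $\xi$.

\begin{theorem}[Arbitrage threshold]\label{thm:arbitrage}
Assume \textup{(A1)--(A3)} and the conditions above, and let $\varrho>0$.
\begin{itemize}
\item If $\xi<\Hl$, every equilibrium price admits an equivalent martingale
measure on each bounded time interval.
\item If $\xi\ge\Hl$, no equilibrium price is a semimartingale.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The criterion involves neither
$\varrho$ nor $G(0)$. It also points in the opposite direction from the H\"older
criterion $\xi>1/2-\Hl$ of \cite{LR}, where an abundance of short horizons lets
roughness through. Under \eqref{eq:rule}, agents with short horizons bear
little risk and take large positions, and they are the ones who remove the
arbitrage.

\appendix

\section{The uniform estimate and existence}\label{app:existence}

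\subsection{Fourier form of the aggregation equation}

To a measure $\mu$ with finite first moment $m$ we attach
\begin{equation*}
  \kappa(z):=\int(1-e^{-z\lambda})\,\mu(\dd\lambda),\qquad \re z\ge0 ,
\end{equation*}
and we write $\kappa_T$ for the function attached to $\mu_T$. We have
$\re\kappa\ge0$ and $|\kappa(z)|\le m|z|$. If $\mu\ne0$, then
$\kappa(i\omega)\ne0$ for almost every $\omega$. In integrals over
$\omega\in\R$, all transforms are evaluated at $z=i\omega$.

Let $\mu=v\nu\in\cM$ be nonzero. The function $v$ is nonincreasing and
$\mathbf 1_{(R,\infty)}$ is nondecreasing. Chebyshev's association inequality
for the law $\lambda\nu(\dd\lambda)/\bar\lambda$ therefore gives
\begin{equation}\label{eq:tight}
  \frac1m\int_{(R,\infty)}\lambda\,\mu(\dd\lambda)
  \le\frac1{\bar\lambda}\int_{(R,\infty)}\lambda\,\nu(\dd\lambda).
\end{equation}
Since $|(1-e^{-w})/w-1|\le\min(2,|w|)$ for $\re w\ge0$, it follows that
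\begin{equation}\label{eq:kappa0}
  \frac{\kappa(z)}{mz}\longrightarrow1\quad\text{as }z\to0,
  \quad\text{uniformly in }\mu\in\cM\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:weak}
Let $x\in\cE$ and $\phi\in L^2$. Then $\phi=\cD_\mu x$ if and only if
\begin{equation}\label{eq:weak}
  \int\hat\phi\,\overline{\hat\zeta}\,\dd\omega
  =-\int\hat x\,\overline{\kappa\hat\zeta}\,\dd\omega
\end{equation}
for all $\zeta\in C_c^\infty(0,\infty)$. In that case \eqref{eq:weak} holds for
every $\zeta\in L^2$ such that
$(1+|\omega|^{-1})\kappa\hat\zeta\in L^2(\R)$.
\end{lemma}

\begin{proof}
The first claim follows from the theorems of Plancherel and Fubini. Both sides
of \eqref{eq:weak} are continuous for the norm
$\norm{(1+|\omega|)\hat\zeta}_{L^2(\R)}$. By density, the identity holds
whenever $(1+z)\hat\zeta\in\mathbb H^2$. For general $\zeta$, apply it to
$\hat\zeta/(1+\varepsilon z)$ and use dominated convergence.
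\end{proof}

\subsection{Proof of Proposition~\ref{prop:estimate}}

We may assume $\mu\ne0$. Constants depend only on $G$ and $\nu$. Put
$\theta=1/16$. By (A1) and \eqref{eq:kappa0}, there is $\delta\in(0,1]$ such
that, for $0<|\omega|\le\delta$, the ratios $g(i\omega)/(g_0(i\omega)^\beta)$
and $\kappa(i\omega)/(mi\omega)$ have modulus in $[1/2,2]$ and argument in
$[-\theta,\theta]$. Also,
\begin{equation*}
  \vartheta:=\sup_{|\omega|\ge\delta/2}|\arg g(i\omega)|<\pi/2 .
\end{equation*}
Set $T_0=32/\delta$ and $L=\delta T\ge32$. For $0<\omega\le L$, and since
$\re\kappa_T\ge0$,
\begin{equation}\label{eq:args}
  \arg\kappa_T(i\omega)\in\Bigl[\frac\pi2-\theta,\frac\pi2\Bigr],
  \qquad
  \Bigl|\arg g_T(i\omega)-\frac{\beta\pi}2\Bigr|\le\theta .
\end{equation}

\emph{Step 1: the multiplier.} For $\re z>0$, define
\begin{equation*}
  \eta(z):=\frac{Lz}{z+\sqrt{z^2+L^2}},
  \qquad
  n(z):=\eta(z)\bigl(1+\eta(z)\bigr)^{\beta-1}.
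\end{equation*}
The numbers $z$ and $\sqrt{z^2+L^2}$ lie in the same quadrant, so their ratio
has nonnegative real part. Hence $\re\eta\ge0$, $|\eta|\le L$, and
$n\in\mathbb H^\infty$. These functions are real on the positive axis, so it
suffices to study them for $\omega>0$. The boundary values are
\begin{equation*}
  \eta(i\omega)=\omega\,e^{i\arccos(\omega/L)}\quad(0<\omega\le L),
  \qquad
  \eta(i\omega)\in[L/2,L]\quad(\omega\ge L).
\end{equation*}
Since $0\le\arg(1+\eta)\le\arg\eta$, we have
$\beta\arg\eta\le\arg n\le\arg\eta\le\pi/2$. Together with \eqref{eq:gsize},
the boundary values give
\begin{equation}\label{eq:nsize}
  \frac\omega2\le|n|\le\omega\quad(\omega\le1),
  \qquad
  |n|\asymp\min(\omega,L)^\beta\asymp|g_T|\quad(\omega\ge1).
\end{equation}
Moreover,
\begin{equation}\label{eq:pos}
  \re n\ge0,\qquad \re(n\overline{\kappa_T})\ge0 .
\end{equation}
Indeed, for $\omega\le L$ both $n$ and $\kappa_T$ lie in the first quadrant,
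and for $\omega\ge L$ the multiplier is real and positive.

\emph{Step 2: coercivity.} We claim that, almost everywhere,
\begin{equation}\label{eq:coercive}
  \Theta:=\re(n/\kappa_T)+\re(\bar n g_T)\ge C^{-1}(1+|g_T|^2).
\end{equation}

Let $\omega\le1$. Then $\arg\eta\ge\pi/2-\theta$ and $\arg(1+\eta)\le\pi/4$, so
$\arg n\ge\pi/4-\theta$. Thus $|\arg(n/\kappa_T)|\le\pi/4+\theta$. The
hypothesis on $m$ gives $|\kappa_T|\le\omega$, whence $\re(n/\kappa_T)\ge1/4$.
Next, $|g_T|\le2$ and $\arg g_T\in[-\theta,\pi/2]$, so
$\re(\bar ng_T)\ge-2\theta$. Therefore $\Theta\ge1/8$.

Let $\omega\ge1$. By \eqref{eq:nsize} and \eqref{eq:pos}, it is enough to bound
$|\arg(\bar ng_T)|$ by a constant smaller than $\pi/2$. Here $|\eta|\ge1$, so
$\arg(1+\eta)\ge\frac12\arg\eta$ and $\arg n\le\frac{1+\beta}2\arg\eta$.
\begin{itemize}
\item For $1\le\omega\le L/2$, we have $\arg\eta\in[\pi/3,\pi/2]$, so
$\arg n\in[\beta\pi/3,(1+\beta)\pi/4]$. By \eqref{eq:args}, the bound is
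$\pi/4+\theta$.
\item For $L/2\le\omega\le L$, we have $\arg n\in[0,\pi/3]$ and
$\arg g_T\in[-\theta,\vartheta]$. The bound is $\max(\vartheta,\pi/3+\theta)$.
\item For $\omega\ge L$, we have $\arg n=0$, and the bound is $\vartheta$.
\end{itemize}
This proves \eqref{eq:coercive}.

\emph{Step 3: testing the equation.} For $\varepsilon>0$, the function
$\hat\zeta=n\hat\psi/(\kappa_T+\varepsilon)$ is in $\mathbb H^2$. It is
admissible in Lemma~\ref{lem:weak} because $n$ is bounded and $|n|\le|\omega|$
near zero. Taking real parts in \eqref{eq:weak},
\begin{equation*}
  \int\re\Bigl(\frac n{\kappa_T+\varepsilon}\Bigr)|\hat\psi|^2\,\dd\omega
  =-\re\int(\hat F+g_T\hat\psi)\,\overline{n\hat\psi}\;
  \frac{\overline{\kappa_T}}{\overline{\kappa_T}+\varepsilon}\,\dd\omega .
\end{equation*}
The left integrand is nonnegative by \eqref{eq:pos}. Let
$\varepsilon\downarrow0$, using Fatou's lemma on the left and dominated
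convergence on the right. With \eqref{eq:nsize}, we obtain
\begin{equation*}
  \int\Theta|\hat\psi|^2\,\dd\omega
  \le\int|\hat F||n||\hat\psi|\,\dd\omega
  \le C\norm F_\cE\Bigl(\int(1+|g_T|^2)|\hat\psi|^2\,\dd\omega\Bigr)^{1/2}.
\end{equation*}
The last integral is finite since $g_T$ is bounded, and \eqref{eq:coercive}
completes the proof. \qed

\subsection{The linear equation and the fixed point}

Given $\mu$, let $Z$ be the value, at an independent exponential time of mean
one, of the driftless subordinator with L\'evy measure $G(0)\mu$. Then
\begin{equation}\label{eq:Z}
  \E[e^{-zZ}]=\frac1{1+G(0)\kappa(z)},\qquad \E[Z]=G(0)m .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $m_0>0$, let $\mu=v\nu\in\cM$ have $m\le m_0$, and let $F\in\cE$. Equation
\eqref{eq:linear} has a unique solution $\phi\in L^2$, and
$\norm\phi_2\le C(m_0)\norm F_\cE$. On $\R_+$,
\begin{equation}\label{eq:smooth}
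  F+\cI\phi=\E\bigl[(F+G'*\phi)(\cdot+Z)\bigr].
\end{equation}
If $v_j\nu\in\cM$ and $\int|v_j-v|\lambda\,\nu(\dd\lambda)\to0$, the
corresponding solutions converge to $\phi$ in $L^2(0,t)$ for every $t$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:estimate} with one fixed $T\ge T_0$ such that
$g_0m_0\le T^{1+\beta}$. Dilation by $T$ is an isomorphism of $L^2$ and of
$\cE$. This gives the bound and uniqueness.

Suppose first that $\mu$ is finite. By \eqref{eq:incr}, $\cD_\mu$ is bounded
from $\cE$ to $L^2$. For $s\in[0,1]$ and $y\in L^2$, put $f=y-s\cI\cD_\mu y$.
Then $s\cD_\mu y$ solves \eqref{eq:linear} with data $(s\mu,f)$. Hence
$\norm y_2\le C\norm f_2$, with $C$ independent of $s$. By the method of
continuity, $\mathrm{Id}-\cI\cD_\mu$ is invertible on $L^2$. Let $y$ solve
$y-\cI\cD_\mu y=\cI\cD_\mu F$. Then $\phi=\cD_\mu(F+y)$ satisfies $\cI\phi=y$,
so it solves \eqref{eq:linear}.

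Now let $v_j\to v$ as in the statement, and suppose that solutions $\phi_j$
exist. They are bounded in $L^2$, and
$|\kappa_j(i\omega)-\kappa(i\omega)|\le\varepsilon_j|\omega|$ with
$\varepsilon_j\to0$. We can thus pass to the limit in \eqref{eq:weak} for
$\zeta\in C_c^\infty(0,\infty)$, and every weak limit point solves
\eqref{eq:linear}. The choice $v_j=\min(v,j)$ proves existence in general. For
any sequence, uniqueness then gives $\phi_j\to\phi$ weakly.

Next take $\hat\zeta=\hat\zeta_0/(1+G(0)\kappa)$ in \eqref{eq:weak}, with
$\zeta_0\in L^2$ arbitrary and $x=F+G(0)\phi+G'*\phi$. This shows that $\phi$
is the restriction to $\R_+$ of the function with Fourier transform
\begin{equation}\label{eq:repr}
  -\frac{\bar\kappa}{1+G(0)\bar\kappa}\,\bigl(\hat F+\widehat{G'}\hat\phi\bigr).
\end{equation}
By \eqref{eq:Z}, this says that $G(0)\phi=\E[\Delta_Z(F+G'*\phi)]$ on $\R_+$,
which is \eqref{eq:smooth}.

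Finally, along the sequence, the first factor in \eqref{eq:repr} is bounded by
$C\min(1,|\omega|)$, and $\widehat{G'}(i\omega)\to0$ at infinity. The functions
\eqref{eq:repr} are therefore bounded in $L^2(\R)$ with uniformly small tails.
By the Kolmogorov--Riesz theorem, $(\phi_j)$ is relatively compact in
$L^2(0,t)$, so the weak convergence is strong there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\mathcal C$ be the set of nonincreasing $v$ with
$0\le v(\lambda)\le\varrho/(\sigma^2\lambda)$, viewed in
$L^1(\lambda\nu(\dd\lambda))$. It is convex, and it is compact by Helly's
selection theorem and dominated convergence. For $v\in\mathcal C$, solve
\eqref{eq:linear} with $\mu=v\nu$ and $F=K$. Form $\cK$ and $V$, and put
$\Psi(v)=\varrho/V\in\mathcal C$. If $v_j\to v$, Lemma~\ref{lem:linear} and the
causality of $\cI$ give $\cK_j\to\cK$ in $L^2(0,\lambda)$ for every $\lambda$.
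Thus $V_j\to V$ pointwise, and $\Psi$ is continuous by dominated convergence.
Schauder's theorem gives a fixed point, which is an equilibrium.
\end{proof}

\section{Proofs of Section~\ref{sec:limit}}\label{app:limit}

\subsection{Preliminary estimates}

If $f$ is absolutely continuous on $[0,\infty)$ with $f'\in L^2$, then
\begin{equation}\label{eq:Dsmooth}
  \cD_\mu f=\int_0^\infty f'(\cdot+u)\,\mu((u,\infty))\,\dd u,
  \qquad
  \norm{\cD_\mu f}_2\le m\norm{f'}_2 .
\end{equation}
The operator $\cD_\mu$ commutes with forward shifts, hence with forward
averages such as $\cA f(t):=\int_0^\infty e^{-u}f(t+u)\,\dd u$.

For $f\in\cE$, let $y=f-\cA f$ on $\R_+$. This is the restriction of the
function with Fourier transform $\hat f\,\overline{z/(1+z)}$. Also
$(\cA f)'=-y$ and $\cA f(0)=\hat f(1)$, so that
$f=\hat f(1)+y-\int_0^\cdot y$. Since $|\hat f(1)|\le\sqrt2\norm f_\cE$, we
obtain
\begin{equation}\label{eq:A}
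  \norm{f-\hat f(1)}_\cE=\norm y_2\le\norm f_\cE,
  \qquad
  \sup_{[0,1]}|\cA f|\le3\norm f_\cE .
\end{equation}

\begin{lemma}\label{lem:energy}
If $y\in L^2$ and $\cD_\mu y\in L^2$, then
\begin{equation*}
  \int\mu(\dd\lambda)\int_0^\lambda y(u)^2\,\dd u
  \le2\norm y_2\norm{\cD_\mu y}_2 .
\end{equation*}
\end{lemma}

\begin{proof}
In $L^2(\R_+)$ we have
$-2\langle\Delta_\lambda y,y\rangle\ge\norm y_2^2-\norm{y(\cdot+\lambda)}_2^2
=\int_0^\lambda y^2$. If $y'\in L^2$, integrate this against $\mu$. In general,
apply the result to
$\varepsilon^{-1}\int_0^\varepsilon y(\cdot+u)\,\dd u$ and use Fatou's lemma.
\end{proof}

Under (A4),
\begin{equation}\label{eq:Kconv}
  K^T\longrightarrow K_H\quad\text{in }\cE\quad\text{as }T\to\infty .
\end{equation}
Indeed, $\widehat{K^T}(i\omega)=c^{-1}T^{-H-1/2}\hat K(i\omega/T)$ converges
pointwise to $(i\omega)^{-H-1/2}$. For a small fixed $\delta$, it is dominated
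by $2|\omega|^{-H-1/2}$ on $|\omega|\le\delta T$. The region $|\omega|>\delta T$
contributes $O(T^{-2H})$ to the squared norm.

\subsection{The limit of the linear equation}

\begin{lemma}\label{lem:linlimit}
Consider a sequence of measures $\mu\in\cM$ with
$T:=(g_0m)^{1/(1+\beta)}\to\infty$, and a sequence of kernels $F\in\cE$ with
$F^T\to K_H$ in $\cE$. Let $\phi$ solve \eqref{eq:linear}, and put
$x=F+\cI\phi$.
\begin{itemize}
\item[(i)] $\phi^{[T]}\to\phi_*$ in $L^2$, and $x^T\to\cK_*$ in $\cE$.
\item[(ii)] Suppose also that
\begin{equation}\label{eq:lower}
  |\kappa(i\omega)|\ge C^{-1}m\min(|\omega|,1)
\end{equation}
along the sequence. Then $\ell:=\hat x(1)$ satisfies $\ell\sim cT^{H-1/2}$ and
$\norm{x-\ell}_\cE=O(T^{H-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\cI_\infty$ multiply Laplace transforms by $z^\beta$, and fix
$\varepsilon>0$. Shifting, mollifying and truncating $\phi_*$, we find
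$\varphi\in C_c^\infty(0,\infty)$ with
\begin{equation*}
  \norm{\varphi-\phi_*}_2+\norm{\cI_\infty(\varphi-\phi_*)}_2\le\varepsilon .
\end{equation*}
Put $k=1+\int_0^\cdot\varphi$. We construct data for which $\varphi$ is an
exact solution.

Let $U_T$ be the potential measure of the driftless subordinator with L\'evy
measure $\mu_T$. Its Laplace transform is $1/\kappa_T(z)$, which tends to $1/z$
for $z>0$ by \eqref{eq:kappa0}. By the continuity theorem \cite[XIII.1]{Fe},
$U_T$ converges vaguely to Lebesgue measure on $[0,\infty)$. Define
\begin{equation*}
  k_T(t):=k(\infty)-\int_{[0,\infty)}\varphi(t+u)\,U_T(\dd u).
\end{equation*}
Then $k_T\to k$ boundedly and pointwise, and $k_T=k$ to the right of the
support of $\varphi$. Hence $k_T-k\to0$ in $L^2$. The convolution of $U_T$ with
$\mu_T((u,\infty))\,\dd u$ has Laplace transform $1/z$, so it is Lebesgue
measure. By \eqref{eq:Dsmooth}, $\cD_{\mu_T}k_T=\varphi$. Thus
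\begin{equation*}
  \varphi=\cD_{\mu_T}(\tilde F_T+\cI_T\varphi),
  \qquad \tilde F_T:=k_T-\cI_T\varphi .
\end{equation*}
By \eqref{eq:gsize}, $|g_T(i\omega)|\le C|\omega|^\beta$. Dominated convergence
gives $\cI_T\varphi\to\cI_\infty\varphi$ in $L^2$. Since
$K_H=\cK_*-\cI_\infty\phi_*$ by Lemma~\ref{lem:star}, we get
$\limsup\norm{F^T-\tilde F_T}_\cE\le\varepsilon$.
Proposition~\ref{prop:estimate}, applied to $\phi^{[T]}-\varphi$, yields
\begin{equation*}
  \limsup\Bigl(\norm{\phi^{[T]}-\phi_*}_2
  +\norm{\cI_T\phi^{[T]}-\cI_\infty\phi_*}_2\Bigr)\le(C+1)\varepsilon .
\end{equation*}
Let $\varepsilon\downarrow0$ and use $x^T=F^T+\cI_T\phi^{[T]}$.

(ii) Take $\hat\zeta=z\hat\zeta_0/((1+z)(\kappa+\varepsilon))$ in
\eqref{eq:weak}, with $\zeta_0\in L^2$. By \eqref{eq:lower},
$\norm\zeta_2\le Cm^{-1}\norm{\zeta_0}_2$. Letting $\varepsilon\downarrow0$
gives
\begin{equation*}
  |\langle x-\cA x,\zeta_0\rangle|\le Cm^{-1}\norm\phi_2\norm{\zeta_0}_2 .
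\end{equation*}
By (i),
\begin{equation}\label{eq:phinorm}
  \norm\phi_2=cg_0^{-1}T^{H+\beta}\norm{\phi^{[T]}}_2=O(T^{H+\beta}).
\end{equation}
As $m=T^{1+\beta}/g_0$, \eqref{eq:A} gives $\norm{x-\ell}_\cE=O(T^{H-1})$.

Put $p=\ell/(cT^{H-1/2})$, and fix $s\in(0,1)$. Applying \eqref{eq:incr} with
$\tau=sT$ and rescaling, we find $\norm{x^T-p}_{L^2(0,s)}\le C(s+2/T)$. Also
$x^T\to\cK_*$ in $L^2(0,s)$, and $\norm{\cK_*-1}_{L^2(0,s)}\le s\norm{\phi_*}_2$.
Thus $\limsup|p-1|\le C\sqrt s$, and $p\to1$.
\end{proof}

\subsection{The nonlinear problem}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take any sequence $\varrho\to\infty$ and drop the subscript. Let $\mu$ be the
measure in \eqref{eq:eq}, and put $T=(g_0m)^{1/(1+\beta)}$. This scale depends
on the equilibrium. We show that it diverges and then identify it.

\emph{Step 1: divergence of the scale.} Suppose that $m$ is bounded along a
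subsequence. By Lemma~\ref{lem:linear}, so is $\norm\cK_\cE$. Then
\eqref{eq:incr} gives $V(\lambda)\le C(2+\lambda)^2$, and
\begin{equation*}
  m\ge C^{-1}\varrho\int\lambda(2+\lambda)^{-2}\,\nu(\dd\lambda)\longrightarrow\infty ,
\end{equation*}
a contradiction. Hence $T\to\infty$. By \eqref{eq:Kconv} and
Lemma~\ref{lem:linlimit}(i), $\cK^T\to\cK_*$ in $\cE$ and
$\phi^{[T]}\to\phi_*$ in $L^2$.

\emph{Step 2: the risk borne by the agents.} Horizons are negligible on the
scale $T$, so Step~1 does not yet control $V$. Introduce the seminorm
\begin{equation*}
  [f]^2:=\int_{(0,1]}\mu_T(\dd\lambda)\int_0^\lambda f(u)^2\,\dd u .
\end{equation*}
As $\mu_T$ has first moment one, $[f]\le\sup_{[0,1]}|f|$. We claim that
$[\cK^T-1]\to0$.

Put $d=\cK^T-\cK_*$, so that $\norm d_\cE\to0$. By \eqref{eq:Dsmooth},
$w:=\cD_{\mu_T}d=\phi^{[T]}-\cD_{\mu_T}\cK_*$ is bounded in $L^2$. The function
$y=d-\cA d$ satisfies $\cD_{\mu_T}y=w-\cA w$. Lemma~\ref{lem:energy} and
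\eqref{eq:A} give
\begin{equation*}
  [y]^2\le4\norm d_\cE\norm w_2\longrightarrow0,
  \qquad
  [\cA d]\le3\norm d_\cE\longrightarrow0 .
\end{equation*}
Finally, \eqref{eq:tight} gives
$[\cK_*-1]^2\le\norm{\phi_*}_2^2\int_{(0,1]}\lambda^2\mu_T(\dd\lambda)\to0$.
The claim follows.

\emph{Step 3: identification of the scale.} Let $b=cT^{H-1/2}$ and
$\Sigma^2=\sigma^2+b^2$. In the original units, Step~2 says that
\begin{equation*}
  \int_{(0,T]}\mu(\dd\lambda)\int_0^\lambda(\cK-b)^2=o(mb^2).
\end{equation*}
Write $\cK^2-b^2=(\cK-b)^2+2b(\cK-b)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
  \int_{(0,T]}|V(\lambda)-\Sigma^2\lambda|\,\mu(\dd\lambda)=o(m\Sigma^2).
\end{equation*}
Now $V\mu=\varrho\nu$ and $\nu((T,\infty))\to0$, while
$\int_{(T,\infty)}\lambda\,\mu(\dd\lambda)=o(m)$ by \eqref{eq:tight}. We
conclude that
\begin{equation}\label{eq:TV}
  \varrho\sim m\Sigma^2,
  \qquad
  m^{-1}\lambda\,\mu(\dd\lambda)\longrightarrow\nu(\dd\lambda)
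  \quad\text{in total variation}.
\end{equation}
The first relation reads $\sigma^2T^{1+\beta}+c^2T^{2H+\beta}\sim g_0\varrho$.
Both exponents are positive, so $T\sim T_\varrho$. Dilations act strongly
continuously on $L^2$ and on $\cE$. We may therefore replace $T$ by $T_\varrho$
in the limits of Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffusive}]
We keep the notation of the previous proof and check \eqref{eq:lower}. By
\eqref{eq:kappa0}, it holds on some interval $|\omega|\le\delta$. Condition
\eqref{eq:cramer} implies that $\nu$ is nonlattice and that
\begin{equation*}
  c_\delta:=\inf_{|\omega|\ge\delta}\int(1-\cos\omega\lambda)\,\nu(\dd\lambda)>0 .
\end{equation*}
Choose $R$ with $\nu((R,\infty))\le c_\delta/4$. By \eqref{eq:TV}, uniformly in
$|\omega|\ge\delta$,
\begin{equation*}
  \frac{\re\kappa(i\omega)}m
  \ge\frac1R\int_{(0,R]}(1-\cos\omega\lambda)\,\frac{\lambda\,\mu(\dd\lambda)}m
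  \ge\frac{c_\delta/2-o(1)}R .
\end{equation*}
Lemma~\ref{lem:linlimit}(ii) now gives \eqref{eq:diffusive}, with
$\ell_\varrho=\hat\cK_\varrho(1)$. The bound on returns follows from
\eqref{eq:incr}.

For the last claim, let $\ell'$ be any constant. By \eqref{eq:incr},
\begin{equation*}
  \norm{\cK-\ell'}_\cE\ge\frac{cT^H}{2+T}\,\inf_{p\in\R}\norm{\cK^T-p}_{L^2(0,1)} .
\end{equation*}
The infimum has a positive limit unless $\phi_*=0$ on $(0,1)$. In that case
$\hat\phi_*(z)=O(e^{-z})$ as $z\to+\infty$, which contradicts \eqref{eq:star}
when $H\ne1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
We have $\hat r=1/(zg)$. The functions $1/((1+z)(g+\varepsilon))$ belong to
$\mathbb H^2$. Their norms are bounded uniformly in $\varepsilon>0$, by
\eqref{eq:gsize} and because $\beta<1/2$. Hence $1/((1+z)g)\in\mathbb H^2$,
that is, $r\in\cE$.

Write $T=T_\varrho$, $\ell=\ell_\varrho$ and $f=q+\phi_\varrho-\ell r$, so that
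$\cI f=\cK_\varrho-\ell$. On $|\omega|\ge1/T$ we have $|g|\ge C^{-1}T^{-\beta}$.
By \eqref{eq:diffusive}, this region contributes $O(\ell^2T^{2\beta-1})$ to
$\norm f_\cE^2$. By (A5), \eqref{eq:phinorm} and \eqref{eq:gsize}, the
remaining region contributes at most
\begin{equation*}
  C\int_{|\omega|\le1/T}\omega^2
  \bigl(|\hat q|^2+|\hat\phi_\varrho|^2+\ell^2|\hat r|^2\bigr)\,\dd\omega
  \le C\bigl(T^{2H_0-2}+\ell^2T^{2\beta-1}\bigr).
\end{equation*}
The two terms have the same order, which proves \eqref{eq:flow}.

As $\tau\to\infty$, the substitution $u=\omega\tau$ and dominated convergence
give
\begin{align*}
  \norm{\Delta_\tau r}_{L^2(\R)}^2
  &=\frac1{2\pi}\int\frac{|e^{i\omega\tau}-1|^2}{\omega^2|g(i\omega)|^2}\,\dd\omega\\
  &\sim\frac{\tau^{1+2\beta}}{2\pi g_0^2}\int\frac{|e^{iu}-1|^2}{|u|^{2+2\beta}}\,\dd u
  =\frac{\tau^{1+2\beta}}{g_0^2\,\Gamma(2+2\beta)\cos(\pi\beta)} .
\end{align*}
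By \eqref{eq:incr} and \eqref{eq:flow},
$\norm{\Delta_\tau f}_{L^2(\R)}=O(\ell\tau T^{\beta-1/2})$. This is
$o(\ell\tau^{1/2+\beta})$ when $\tau/T\to0$, which gives the equivalent of
$D_N$. That of $D_S$ follows in the same way from \eqref{eq:diffusive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hawkes}]
Put $\Phi=\frac{\alpha^2}{1-\alpha}\phi_\alpha$ and
$\mu=\frac{\alpha^2}{1-\alpha}\nu\in\cM$, so that $g_0m=T^{1+\beta}$. The first
equation in \eqref{eq:LR} says that $\Phi$ solves \eqref{eq:linear} with
$F=K+\frac{1-\alpha}\alpha\Phi$. After rescaling,
\begin{equation*}
  F^T=K^T+\frac{\alpha\bar\lambda}T\,\Phi^{[T]} .
\end{equation*}
By Lemma~\ref{lem:linear} and Proposition~\ref{prop:estimate}, the solution map
$F^T\mapsto\Phi^{[T]}$ is bounded from $\cE$ to $L^2$, uniformly in large $T$.
The contraction principle therefore gives a unique $\Phi^{[T]}\in L^2$ for
$\alpha$ close to one, and its norm stays bounded. Hence $F^T\to K_H$ in $\cE$.
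Apply Lemma~\ref{lem:linlimit} to $x=F+\cI\Phi$, and note that
$\alpha\cK_\alpha=x-(1-\alpha)K$. This proves the first two limits. Under
\eqref{eq:cramer}, the bound \eqref{eq:lower} holds because $\mu$ is a multiple
of $\nu$. The last limit follows from part (ii) of the lemma, since
$1-\alpha=O(T^{-1})=o(T^{H-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:arbitrage}}\label{app:local}

We use the following criterion, which goes back to Knight \cite{Kn}; see
\cite[Theorem~3.1]{BP} for this form. For $f\in L^2_{\mathrm{loc}}(\R_+)$, the
process $f*\dd B$ is a semimartingale in the filtration of $B$ if and only if
$f$ agrees almost everywhere with a locally absolutely continuous function on
$[0,\infty)$ whose derivative is locally square integrable.

\subsection{Reduction to a random horizon}

Fix an equilibrium and put $a=\Hl-1/2$. The function $G'*\phi$ has derivative
$G'(0)\phi+G''*\phi\in L^2$. By \eqref{eq:smooth} and \eqref{eq:Kloc},
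\begin{equation*}
  \cK=J+R,\qquad J(t):=\E\bigl[((t+Z)\wedge1)^a\bigr],
\end{equation*}
where $R$ is absolutely continuous on $[0,\infty)$ with $R'\in L^2$. The
function $J$ is monotone, constant on $[1,\infty)$, and locally Lipschitz on
$(0,\infty)$. Almost everywhere,
\begin{equation}\label{eq:Jprime}
  |J'(t)|=|a|\,\E\bigl[(t+Z)^{a-1}\mathbf 1_{\{t+Z<1\}}\bigr].
\end{equation}
Since $\Delta_\lambda J$ has constant sign, Tonelli's theorem gives
$\int|\Delta_\lambda J|\,\mu(\dd\lambda)=|\phi-\cD_\mu R|\in L^2$. Together
with $\int\norm{\Delta_\lambda R}_2\,\mu(\dd\lambda)\le m\norm{R'}_2$, this
proves the absolute convergence announced in Section~\ref{sec:eq}.

We also need the classical estimate
\begin{equation}\label{eq:small}
  \Prob(Z\le r)\asymp\frac1{1+G(0)\kappa(1/r)},\qquad r>0 .
\end{equation}
The upper bound follows from \eqref{eq:Z} and Markov's inequality. For the
lower bound, let $Y$ be the subordinator that defines $Z$. Then
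\begin{equation*}
  \Prob(Y_s>r)\le2\,\E[1-e^{-Y_s/r}]\le2sG(0)\kappa(1/r).
\end{equation*}
Thus $\Prob(Y_s\le r)\ge1/2$ for $s\le s_0:=1/(4G(0)\kappa(1/r))$, and
$\Prob(Z\le r)\ge(1-e^{-s_0})/2$.

\subsection{The case \texorpdfstring{$\xi\ge\Hl$}{xi at least H}}

Here $\nu((0,s])\le Cs^{\Hl}$ for all $s>0$. Since
$V(\lambda)\ge\sigma^2\lambda$,
\begin{equation*}
  \kappa(1/r)\le C\int\min\Bigl(\frac1\lambda,\frac1r\Bigr)\nu(\dd\lambda)
  =C\int_r^\infty\frac{\nu((0,s])}{s^2}\,\dd s\le Cr^{\Hl-1}.
\end{equation*}
By \eqref{eq:Jprime} and \eqref{eq:small}, for almost every $t<1/2$,
\begin{equation*}
  |J'(t)|\ge|a|(2t)^{a-1}\Prob(Z\le t)\ge C^{-1}t^{a-\Hl}=C^{-1}t^{-1/2}.
\end{equation*}
Hence $\cK'$ is not square integrable near zero. If $S$ were a semimartingale,
so would be $X=S-\sigma W$. By Stricker's theorem it would remain one in the
filtration of $B$, contradicting the criterion.

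\subsection{The case \texorpdfstring{$\xi<\Hl$}{xi below H}}

The proof is a bootstrap. A bound on short-horizon risk forces large positions,
and these smooth the price and improve the bound. Suppose that
\begin{equation}\label{eq:boot}
  V(r)\le Cr^{2u}\quad(0<r\le1),
  \qquad\text{for some }u\in[\min(\Hl,1/2),1/2].
\end{equation}
This holds for $u=\min(\Hl,1/2)$, because $J(t)\le\max(t^a,1)$. By
\eqref{eq:nuloc}, there is $\varepsilon\in(0,1)$ such that
$\nu((\varepsilon r,r])\ge C^{-1}r^\xi$ for $r\le1$. Therefore
\begin{equation*}
  \kappa(1/r)\ge(1-e^{-\varepsilon})\,
  \frac{\varrho\,\nu((\varepsilon r,r])}{V(r)}\ge C^{-1}r^{\xi-2u},
\end{equation*}
and $\Prob(Z\le r)\le Cr^{2u-\xi}$ by \eqref{eq:small}. Put $p=a+2u-\xi$. For
$t\le1$, \eqref{eq:Jprime} gives
\begin{equation*}
  |J'(t)|\le\E[\max(t,Z)^{a-1}]
  =(1-a)\int_t^\infty r^{a-2}\,\Prob(Z<r)\,\dd r
  \le C\Bigl(1+\int_t^1r^{p-2}\,\dd r\Bigr).
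\end{equation*}
In particular,
\begin{equation}\label{eq:gain}
  |J'(t)|\le C_{p'}\,t^{p'-1}\qquad\text{for every }p'\le p\text{ with }p'<1 .
\end{equation}

If $u<1/2$, then $u\ge\Hl>\xi$, so $p>u+\Hl-1/2$. When $u+\Hl<1/2$, take
$p'=u+\Hl-1/2$ and integrate \eqref{eq:gain}. This gives $|\cK(t)|\le Ct^{p'}$
on $(0,1]$, hence \eqref{eq:boot} with $u+\Hl$ in place of $u$. When
$u+\Hl\ge1/2$, we have $p>0$. Then $\cK$ is bounded on $(0,1]$, and
\eqref{eq:boot} holds with $u=1/2$. We thus reach $u=1/2$ in finitely many
steps.

For $u=1/2$ we have $p=1/2+\Hl-\xi>1/2$, and \eqref{eq:gain} shows that
$J'\in L^2$. Hence $\cK$ is absolutely continuous on $[0,\infty)$ with
$\cK'\in L^2$. By stochastic Fubini,
\begin{equation*}
  S_t=\sigma W_t+\cK(0)B_t+\int_0^tb_s\,\dd s,\qquad b:=\cK'*\dd B .
\end{equation*}
The drift $b$ is independent of $W$. Conditioning on $B$ shows that the
stochastic exponential of $-\sigma^{-1}\int b\,\dd W$ has expectation one at
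every finite time. Under the resulting equivalent measure,
$(W+\sigma^{-1}\int b\,\dd s,\,B)$ is a two-dimensional Brownian motion, and
$S$ is a martingale. \qed

\end{document}
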